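# Parallel Integer Sort: Optimal Span with Test-and-Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting integer keys is a basic parallel primitive. Dong, Dhulipala, Gu and Sun (PPoPP 2024) showed that $n$ keys from a range of size $r=\Omega(n)$ can be sorted, unstably, in $O(n\sqrt{\log r})$ work and $O(\log r+\sqrt{\log r}\log n)$ span with high probability. In the binary fork-join model with test-and-set, we give a *stable* sort for word-size keys that uses $O(n\log\log n)$ work, $O(\log n)$ span and linear space with high probability. The span is optimal. The work bound was known on the PRAM, but to our knowledge it had not been combined with logarithmic span under binary forking.

For $r=n^{O(1)}$, given a zeroed scratch table of $O(n^{1+\varepsilon})$ words, we obtain the same work and span *deterministically*. In that setting, if there are $d$ distinct keys and stability is not required, the deterministic work drops to $O(n+n\log\log n\cdot\log d/\log n)$. This is linear for up to $n^{1/\log\log n}$ distinct keys.

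## 1 Introduction

Many parallel algorithms need to order records by fixed-length integer keys. In the ***integer sort*** problem, we are given $n$ records whose keys lie between $0$ and $r-1$, and must arrange them by key. On a fork-join machine the costs are the *work* and the *span*. With binary forking, reading the input already takes $\Omega(\log n)$ span.

Dong, Dhulipala, Gu and Sun [7] analyzed most-significant-digit sorting in this setting, assuming $r=\Omega(n)$. Their Theorem 4.1 gives an unstable sort with $O(n\sqrt{\log r})$ work and $O(\log r+\sqrt{\log r}\log n)$ span with high probability (*whp*). Their Theorem 4.4 gives a stable sort with the same work and $O(2^{\sqrt{\log r}}\sqrt{\log r})$ span.

***Challenges in Span.*** Lower work is known on the concurrent-write PRAM. Bhatt et al. [3] and Matias and Vishkin [18] achieve $O(n\log\log r)$. Andersson et al. [2] and Han and Shen [13] achieve $O(n\log\log n)$. These algorithms rely on free synchronization, whereas a global barrier costs $\Theta(\log n)$ span under binary forking. For polynomial ranges, a step-by-step simulation of [3] has span $O(\log^2 n/\log\log n)$. Its range-reduction rounds alone cost $\Theta(\log n\log\log n)$.

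Blelloch et al. [4] reach $O(\log n)$ span *whp* by comparison sorting, at $O(n\log n)$ expected work. Even for $r=n^2$, we know of no earlier algorithm with $o(n\log n)$ work and $O(\log n)$ span.

***Challenges in Deterministic Work.*** With randomization, keys smaller than $n$ can be sorted unstably in linear work [20, 16]. No such deterministic algorithm with polylogarithmic span is known. Ghaffari and Jiang [9] recently highlighted this open problem and gave a linear-work algorithm for polylogarithmic ranges. The word-packing methods of [14, 12] reach ranges of size $2^{(\log n)^{1/2+o(1)}}$ in linear work. This is the largest range we are aware of for words of $\Theta(\log n)$ bits.

***Our Contributions.*** We prove three results in the binary fork-join model with test-and-set [4]. Keys fit in a word, and $\varepsilon>0$ is any constant.

1. **RouteSort** is a stable Las Vegas sort with $O(n\log\log n)$ work, $O(\log n)$ span and $O(n)$ space *whp*, for every key range (Thm. 5.1). It improves both the work and the span of [7, Thm. 4.1], and adds stability.
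2. **ClaimSort** is a stable deterministic sort with $O(n\log\log(nr))$ work and $O(\log(nr))$ span. It needs a zeroed table of $O(nr^\varepsilon)$ words, which it leaves zeroed (Thm. 5.7).
3. For $r=n^{O(1)}$, given a zeroed table of $O(n^{1+\varepsilon})$ words, an input with $d$ distinct keys can be sorted deterministically, but unstably, in $O(n+n\log\log n\cdot\log d/\log n)$ work and $O(\log n)$ span (Thm. 5.11). The result also holds on the arbitrary CRCW PRAM. With this much space, it extends deterministic linear work to $n^{1/\log\log n}$ key values.

| Algorithm | Work | Span | Notes |
|---|---|---|---|
| [7, Thm. 4.1] | $O(n\sqrt{\log n})$ | $O(\log^{1.5}n)$ | randomized, unstable |
| [7, Thm. 4.4] | $O(n\sqrt{\log n})$ | $2^{O(\sqrt{\log n})}$ | stable |
| [4] | $O(n\log n)$ | $O(\log n)$ | randomized |
| [3], simulated | $O(n\log\log n)$ | $O(\log^2n/\log\log n)$ | deterministic, $O(n^{1+\varepsilon})$ space |
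| **RouteSort** | $O(n\log\log n)$ | $O(\log n)$ | randomized, stable, $O(n)$ space |
| **ClaimSort** | $O(n\log\log n)$ | $O(\log n)$ | deterministic, stable, $O(n^{1+\varepsilon})$ zeroed words |

*Table 1. Bounds for $n\le r\le n^{O(1)}$.*

On worst-case inputs we match the $O(n\log\log n)$ work of the PRAM algorithms and do not beat it; the gain there is the optimal span. For words of at least $\log^{2+\varepsilon}n$ bits, linear expected work is known on the PRAM [2]. Unlike DovetailSort [7], our algorithms are not race-free. We have not optimized the constants and make no claim about practical speed.

## 2 Preliminaries

**2.1 Notations.** Let $[r]=\{0,\dots,r-1\}$. Logarithms are in base 2, and $n$ exceeds a suitable constant. A bound holds *whp* if, for any constant $c$ fixed in advance, it holds with probability at least $1-n^{-c}$, where hidden constants may depend on $c$. Here $n$ is always the original input size, so we may take union bounds over polynomially many subroutine calls.

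| Symbol | Meaning |
|---|---|
| $w$ | word size, with $n,r\le 2^w$ |
| $L$ | least power of two that is at least $\log n$ |
| $\ell$ | bit length of the integers being sorted |
| $x_{\le j}$ | the first $j$ bits of $x$ |
| $B$ | upper bound on a bucket size, a power of two |

*Table 2. Notations.*

**2.2 Computational Models.** We use binary fork-join parallelism with test-and-set (TS), as defined in [4]. Work is the number of instructions executed, and span is the length of the longest path in the computation DAG. TS atomically reads a flag and sets it to one. A caller *wins* if it reads zero, and *loses* otherwise. Memory is sequentially consistent. The scheduler may be adversarial and may see all random words drawn so far. Our threads wait only at joins.

Arithmetic (including multiplication), shifts, Boolean operations, memory allocation and drawing a random word take unit time. Hence operations on $O(w)$-bit integers take constant time. Words are long enough to address the memory used. A computation of span $D$ has at most $2^{D+1}$ instructions, so sorting needs $\Omega(\log n)$ span.

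Scans, reductions and filters on $m$ items take $O(m)$ work and $O(\log m)$ span. Sorting by comparing all pairs takes $O(m^2)$ work and $O(\log m)$ span. Merge sort takes $O(m\log m)$ work, $O(\log^3m)$ span and linear space [5].

**2.3 Integer Sorting and Range Reduction.** A sort is *stable* if records with equal keys keep their input order. We obtain stability by appending each record's position to its key, which also makes all keys distinct.

The $\log\log$ bounds in this area come from repeatedly halving the key length, following van Emde Boas [22] and Kirkpatrick and Reisch [17]. Andersson et al. [2] stop halving once many keys fit in a word, and then use packed sorting [1]. We use the following result only for the PRAM statement in Thm. 5.11: for $r\ge m$, a deterministic arbitrary CRCW PRAM sorts $m$ integers from $[r]$ with $O(m\log\log r)$ work, $O(\log m/\log\log m+\log\log r)$ time and $O(mr^\varepsilon)$ space [3].

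**2.4 Sampling and Distribution.** The next two procedures follow Rajasekaran and Reif [20] and Blelloch et al. [4].

$\mathsf{Sample}(B)$ takes $m$ distinct keys, where $2L^2\le B\le m$. It selects each key independently with probability $2L^2/B$, sorts the selected keys, and makes every $L^2$-th one a *splitter*. The *bucket* of a key is the number of splitters smaller than it.

$\mathsf{Distribute}(B,\lambda)$ groups items by label, when each label occurs at most $B$ times. Here $\lambda$ is a power of two with $32\le\lambda\le L$. Each label gets $\lambda B$ slots, whose flags are first cleared. Each item applies TS to independent uniformly random slots of its label until it wins one. It gives up after $\Theta(L/\log\lambda)$ losses. A filter then packs the occupied slots.

**2.5 Hashing.** We use the multiply-shift family [6]. For a range of size $M$, a power of two, a random member maps two fixed distinct keys to the same value with probability at most $2/M$. Members can be drawn and evaluated in constant time.

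## 3 The RouteSort Algorithm

RouteSort reaches buckets of polylogarithmic size with a constant number of phases over the whole input. Each key shortens itself by searching a static structure built from a sample, so range reduction needs no barriers. If the keys are very long, the searches are completed in packed form, also without barriers.

We first append positions. This gives $n$ distinct keys of $\ell\le 2w$ bits.

### 3.1 Step 1: Sampling

Run $\mathsf{Sample}(B)$ with $B=L^{14}$, sorting the sample by Lem. 5.4 below. Let $s$ be the number of splitters. We will show that *whp* $1\le s\le 4n/B$ and every bucket has at most $B$ keys.

### 3.2 Step 2: Locating

View each key as $q$ characters of $\kappa$ bits, adding leading zeros if needed:

- if $\ell\le L^5$, let $q=\ell$ and $\kappa=1$;
- otherwise, let $q=L^4$ and $\kappa=\lceil\ell/q\rceil$, so that $L\le\kappa=O(w/L^4)$.

Build the trie of the splitters over these characters. For a node $v$, let $\mathrm{lo}(v)$ count the splitters that precede those with prefix $v$. Let $\mathrm{hi}(v)$ be $\mathrm{lo}(v)$ plus the number of splitters with prefix $v$. Store all nodes, keyed by length and prefix, in a dictionary with constant query time (Lem. 5.5).

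Each key $x$ finds its longest prefix $v$ in the trie by binary search on the length, as in Willard's x-fast trie [23]. If $v=x$, its bucket is $\mathrm{lo}(v)$. Otherwise let $a$ be the next character of $x$. If $v$ has a single child $va'$, the bucket is $\mathrm{lo}(v)$ when $a<a'$ and $\mathrm{hi}(v)$ when $a>a'$. For $\kappa=1$ there is no other case, and we skip Step 3.

It remains to handle nodes with several children. Give these nodes consecutive ids. Form a lexicographically sorted array $E$ that contains, for each such $v$:

- the pair $(\mathrm{id}(v),a')$ with value $\mathrm{lo}(va')$, for every child $va'$;
- the pair $(\mathrm{id}(v),2^\kappa)$ with value $\mathrm{hi}(v)$.

A trie with $s$ leaves has fewer than $s$ branching nodes, and they have fewer than $2s$ children in total. Thus $|E|\le 3s$.

The key $x$ issues the *query* $y=(\mathrm{id}(v),a)$, which is not in $E$. Let $\mathrm{pos}(y)$ be the number of entries of $E$ smaller than $y$. Indexing from zero, the bucket of $x$ is the value attached to $E[\mathrm{pos}(y)]$. We encode all pairs as integers of $f=L+\kappa+1=O(w/L^4)$ bits.

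### 3.3 Step 3: Routing

This step computes $\mathrm{pos}(y)$ for all queries by running their binary searches through butterfly networks. Let $2^h$ be the least power of two exceeding $12n/B$, and pad $E$ to this length with the number $2^f-1$.

We use $R=B/L^2$ copies of the butterfly. Each has nodes $(j,c)$ for levels $0\le j\le h$ and columns $c\in[2^h]$. For $j\ge1$, the two inputs of $(j,c)$ are the nodes $(j-1,c')$ in which $c'$ agrees with $c$ except possibly in the $j$-th most significant bit.

A node holds a *packet* of $K=L^4$ lanes. A lane has room for a query, the index of its record, an occupancy bit and a guard bit. A packet therefore has $O(w)$ bits, and two standard packed operations take constant time.

- *Select* keeps the queries above a pivot $e$, or those not above it. One multiplication copies $2^f+e$ into every lane. After we subtract the query fields, a lane's guard bit is one exactly when $e\ge y$. Another multiplication expands these bits into lane masks.
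- *Overlay* combines two packets lane by lane, using masks made from the occupancy bits. If both occupy a lane, the second query is *lost*.

The required constants are computed once, by reductions over the lanes.

***Loading.*** Each query chooses a copy, a starting column and a lane, independently and uniformly. Random starting points are the usual remedy for congestion [21]. We group the queries by starting node with $\mathsf{Distribute}(L^2,32)$, and combine each group into a packet by a reduction with Overlay.

***Evaluating a node.*** We maintain that every query at $(j,c)$ has the same first $j$ bits in $\mathrm{pos}(y)$ as $c$. Let $p$ be the number formed by the first $j-1$ bits of $c$. For a query at either input of $(j,c)$, the $j$-th bit of $\mathrm{pos}(y)$ is one exactly when
$$y>E\big[(2p+1)2^{h-j}-1\big].$$
The node selects from each input the queries for which this bit equals the $j$-th bit of $c$, and overlays the two results.

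***Scheduling.*** Each node has a cleared flag, and a parallel loop starts one thread at each level-0 node. After writing a node's packet, a thread forks one branch per successor. Each branch applies TS to that successor's flag. The winner returns. The loser arrives second, so both inputs are ready, and it evaluates the successor. This use of TS comes from [4]; see [10] for the role of atomics in evaluating butterflies.

***Unloading.*** A query found at $(h,c)$ has $\mathrm{pos}(y)=c$. We extract the queries by recursively halving each final packet and discarding empty halves. Finally, every query still without an answer runs an ordinary binary search in $E$.

### 3.4 Step 4: Distributing and Base Cases

All keys now know their buckets. Run $\mathsf{Distribute}(B,32)$, and merge sort all buckets in parallel.

The whole algorithm restarts if an item gives up, if a size bound from Lem. 5.2 is violated, or if the construction in Lem. 5.5 finds no suitable hash function.

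## 4 The ClaimSort Algorithm

We now turn to deterministic sorting. The core of ClaimSort sorts $m$ distinct $\ell$-bit integers. It uses a zeroed table with a *flag*, a *slot* and a *pointer* for each binary string of length at most $\ell$. A slot stores a nonzero reference to a key.

The starting point is the range reduction of [17, 3]. Among keys with the same first half, one representative continues with that half, and the others continue with their second halves. The members of a subproblem are scattered across the input, so a direct implementation synchronizes globally after each round.

ClaimSort lets every key run through all rounds on its own. The outcomes define one forest, from which any subproblem can be listed in span proportional to *its own* key length. The spans of successive rounds then decrease geometrically.

### 4.1 Step 1: Claiming

Define a binary tree of intervals with root $[0,\ell]$. An interval $[a,b]$ with $b-a\ge2$ has midpoint $\mu=\lfloor(a+b)/2\rfloor$ and children $[a,\mu]$ and $[\mu,b]$. Each of $1,\dots,\ell-1$ is the midpoint of exactly one interval. All keys run the following procedure in parallel.

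> **Claim$(x)$**
> 1. Set $[a,b]\gets[0,\ell]$.
> 2. While $b-a\ge2$: let $\mu$ be the midpoint and apply TS to $\mathrm{flag}[x_{\le\mu}]$. On a win set $b\gets\mu$. On a loss set $a\gets\mu$.
> 3. Set $\mathrm{lev}(x)\gets a$ and store $x$ in $\mathrm{slot}[x_{\le b}]$.

Each key remembers the midpoints at which it won. For an interval $[a,b]$ of the tree and an $a$-bit string $v$, the *group* $G(v,a,b)$ is the set of keys with prefix $v$ that visited $[a,b]$.

### 4.2 Step 2: Linking

A key $y$ with $\mathrm{lev}(y)=j>0$ lost on $\mathrm{flag}[y_{\le j}]$. Call the winner of that flag the *parent* of $y$. The children of $x$ are thus the keys in $\mathrm{slot}[x_{\le j}0]$ and $\mathrm{slot}[x_{\le j}1]$, over all midpoints $j$ at which $x$ won.

After Step 1 has joined, each key reads these $O(\log\ell)$ slots. It chains its children in nondecreasing order of level, using first-child and next-sibling links.

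### 4.3 Step 3: Recursing

The *seeds* of $G(v,a,b)$ are the at most two keys in $\mathrm{slot}[v0]$ and $\mathrm{slot}[v1]$. Lem. 5.9 shows that a group is empty exactly when it has no seed, and explains how to list it from its seeds. We call the following procedure on the empty string and $[0,\ell]$.

> **SortGroup$(v,a,b)$**
> 1. If there is no seed, or if $b-a=1$, return the seeds in order.
> 2. Let $\mu$ be the midpoint. List $H=G(v,a,\mu)$ in any order.
> 3. Do (a) and (b) in parallel.
>    - (a) Compute $H'\gets\mathrm{SortGroup}(v,a,\mu)$.
>    - (b) For each $x\in H$ in parallel, compute $\mathrm{SortGroup}(x_{\le\mu},\mu,b)$, insert $x$ by binary search and copying, and store the address of the result in $\mathrm{pointer}[x_{\le\mu}]$.
> 4. Concatenate the arrays from (b) in the order given by $H'$.

Line 2 is what allows (b) to start without waiting for (a). At the end, each key clears its slot and the flags and pointers of the prefixes it won.

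## 5 The Theory of Optimal-Span Integer Sort

### 5.1 The Analysis of RouteSort

**Theorem 5.1.** *In the binary fork-join model with TS, RouteSort stably sorts $n$ records with keys in $[r]$, for any $r\le2^w$. Its output is always correct. It uses $O(n\log\log n)$ work, $O(\log n)$ span and $O(n)$ words of space whp.*

We first analyze the two procedures of Sec. 2.4.

**Lemma 5.2.** *On $m\le n$ distinct keys, whp $\mathsf{Sample}(B)$ selects at most $4mL^2/B$ keys, produces between $1$ and $4m/B$ splitters, and leaves at most $B$ keys in each bucket.*

*Proof.* The sample size has mean $2mL^2/B\ge2L^2$. By a Chernoff bound, it exceeds twice its mean with probability at most $e^{-2L^2/3}$.

A window of $B$ keys that are consecutive in sorted order contains $2L^2$ samples in expectation. It contains at most $L^2$ with probability at most $e^{-L^2/4}$. So *whp* every window has more than $L^2$ samples, and in particular a splitter exists. A bucket contains at most $L^2$ samples, so it contains no whole window. ∎

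Distribution needs some care, because the scheduler can delay an item after seeing which slot it chose. We therefore bound an event that depends only on the random choices.

**Lemma 5.3.** *Suppose there are $g$ labels, each used at most $B$ times, where $B\ge L^2$ and $gB=O(n)$. Then whp $\mathsf{Distribute}(B,\lambda)$ succeeds with $O(\lambda gB)$ work and space, and $O(\log(\lambda gB)+L/\log\lambda)$ span.*

*Proof.* Fix a label, and let $X_{i,1},X_{i,2},\dots$ be the random slots of item $i$. For the analysis, extend the execution by letting items that gave up continue until they win. This ends with probability one. Let $f_i$ be the number of losses of item $i$.

Call a set $C$ of items *closed* if every loss of a member occurs at a slot won by a member. For a closed set,
$$\{X_{i,j}: i\in C,\ j\le f_i\}\subseteq\{X_{i,f_i+1}: i\in C\}.$$
For a fixed set $C$ of size $z$ and fixed numbers $f_i$ with sum $F$, this inclusion has probability at most $(z/(\lambda B))^F$. Given $z$ and $F$, there are at most $\binom Bz2^{F+z}$ choices of the set and the numbers. If $1\le z\le\min(B,F+1)$, then
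$$\binom Bz2^{F+z}\Big(\frac z{\lambda B}\Big)^F\le(2e)^z\Big(\frac2\lambda\Big)^F\Big(\frac zB\Big)^{F-z}\le2eB\Big(\frac{4e}\lambda\Big)^F.$$
Sum over $z$ and over $F\ge t$. For every $t\ge1$, we get
$$\Pr\big[\text{some closed set } C \text{ has at least } \max(t,|C|-1) \text{ losses}\big]\le9B^2(11/\lambda)^t.\tag{1}$$

Suppose an item loses at least $t$ times, and let $C$ be the smallest closed set containing it. Every other member is brought in by a loss, and each loss brings in at most one member. So $C$ has at least $\max(t,|C|-1)$ losses. By (1) with a suitable $t=\Theta(L/\log\lambda)$, *whp* no item gives up.

The set of all items with this label is also closed. By (1) with $t=B\ge L^2$, it has fewer than $B$ losses *whp*. Over all labels there are thus $O(gB)$ attempts. Clearing and packing the slots account for the remaining cost. ∎

Only a small fraction of the keys is sampled, so we can afford polylogarithmic work per sample. The next lemma is a variant of the sample sort in [4]. It spends extra work to get a simple high-probability guarantee.

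**Lemma 5.4.** *Any $m\le n$ distinct keys of $O(w)$ bits can be sorted with $O(mL^8)$ work and space, and $O(L)$ span, whp.*

*Proof.* If $m\le L^8$, compare all pairs. Otherwise run $\mathsf{Sample}(B)$, where $B$ is the least power of two that is at least $m^{3/4}$. Then $2L^2\le B\le m^{7/8}$. The sample has at most $4m^{1/4}L^2\le4\sqrt m$ keys, and we sort it by comparing all pairs. Each key finds its bucket by binary search. Run $\mathsf{Distribute}(B,L)$ and recurse on the buckets in parallel.

By Lems. 5.2 and 5.3, a non-leaf call of size $m'$ takes $O(m'L)$ work and $O(\log m'+L/\log L)$ span, excluding recursion. Along any path, $\log m'$ shrinks by a factor of at least $8/7$ per call. So there are $O(\log L)$ levels, and the spans sum to $O(L)$. Non-leaf calls take $O(mL\log L)$ work in total, and leaves take $O(mL^8)$. The space is bounded by the work. ∎

**Lemma 5.5.** *A dictionary on $m\le n$ keys of $O(w)$ bits, with constant worst-case query time, can be built with $O(mL^9)$ work and space, and $O(L)$ span, whp.*

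*Proof.* We build the two-level table of Fredman, Komlós and Szemerédi [8], making its trials in parallel.

Draw $\Theta(L)$ hash functions with range size in $[m,2m)$. For each, sort the pairs (hash value, key) by Lem. 5.4 and compute the cell sizes $b_i$. The expectation of $\sum b_i^2$ is at most $3m$. Each function therefore has $\sum b_i^2\le6m$ with probability at least $1/2$, and *whp* we can pick one that does.

Each cell with $b\ge1$ keys then draws $\Theta(L)$ functions with range size in $[2b^2,4b^2)$, and tests each on all pairs of its keys. Each function is injective with probability at least $1/2$, so *whp* every cell finds one. These tests and the final tables cost $O(mL)$ work and $O(L)$ span. ∎

**Lemma 5.6.** *Suppose $s\le4n/B$ and each bucket has at most $B$ keys. Then whp Step 3 of RouteSort answers all queries in $O(n\log L)$ work, $O(L)$ span and $O(n)$ space.*

*Proof.* The number of starting nodes satisfies $12n/L^2<R2^h\le24n/L^2$, and $h+1\le L$. Each starting node receives at most $L^2/12$ queries in expectation, and hence at most $L^2$ *whp*. By Lem. 5.3, loading takes $O(n)$ work and space, and $O(L)$ span.

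There are $O(n/L)$ nodes in total, and each is evaluated once in constant time. A path of the computation descends the initial parallel loop, passes at most $h$ levels, and returns through the matching joins. Its length is $O(L)$. Unloading costs $O(1)$ per packet and $O(\log K)=O(\log L)$ per query. The invariant in Sec. 3.3 shows that every extracted answer is correct.

It remains to count the lost queries. Define the *route* of $y$ as the path it would follow if it were never lost. At level $j$, its column consists of the first $j$ bits of $\mathrm{pos}(y)$ and the last $h-j$ bits of its starting column. Call a query *conflicted* if its route has the same copy, lane and column as another route at some level. Every lost query is conflicted.

Queries with the same position in $E$ belong to the same bucket, so each position has at most $B$ queries. Hence at most $B2^{h-j}$ queries agree with $y$ in the first $j$ bits of their position. Each of them meets $y$ at level $j$ with probability $2^{-(h-j)}/(RK)$. Therefore
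$$\Pr[y\text{ is conflicted}]\le\frac{(h+1)B}{RK}\le\frac1L.$$

Adding or removing one route changes the status of at most one other query per level. So changing one query's random choices changes the number of conflicted queries by at most $3L$. The bounded-differences inequality [19] says that a function of at most $n$ independent variables, each affecting it by at most $\Delta$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(n\Delta^2))$. Thus more than $2n/L$ queries are conflicted with probability $\exp(-\Omega(n/L^4))$. The final binary searches take $O(n)$ work *whp* and $O(L)$ span. ∎

*Proof of Thm. 5.1.* An attempt that does not restart computes the exact bucket of every key and sorts each bucket. Its output is sorted, and the appended positions make it stable. By a union bound, *whp* all the lemmas apply to the first attempt. We bound the cost of that attempt.

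Step 1 selects at most $4n/L^{12}$ keys, so it takes $O(n)$ work by Lem. 5.4.

In Step 2, the splitters with a given prefix are consecutive. Scans over the sorted splitters, run for all prefix lengths in parallel, therefore produce the trie, the values $\mathrm{lo}$ and $\mathrm{hi}$, and the array $E$. This takes $O(qs)$ work and $O(L)$ span. Since $q\le L^5$, the trie has $O(n/L^9)$ nodes, and its dictionary costs $O(n)$ work by Lem. 5.5. Each key then makes $O(\log q)=O(\log L)$ dictionary queries.

Step 3 is covered by Lem. 5.6.

In Step 4 we have $(s+1)B=O(n)$, so distribution takes $O(n)$ work. The merge sorts take $O(n\log B)=O(n\log L)$ work and $O(L+\log^3B)=O(L)$ span.

Each of the four steps has $O(L)$ span and uses $O(n)$ space. Since $L=\Theta(\log n)$, the theorem follows. ∎

### 5.2 The Analysis of ClaimSort

**Theorem 5.7.** *Fix $\varepsilon>0$. In the binary fork-join model with TS, given a zeroed table of $O(nr^\varepsilon)$ words, $n$ records with keys in $[r]$, where $2\le r\le2^w$, can be sorted stably and deterministically in $O(n\log\log(nr))$ work and $O(\log(nr))$ span. The bounds hold for every schedule. The table is left zeroed, and the other space used is bounded by the work.*

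For $r=n^{O(1)}$, this is $O(n\log\log n)$ work and optimal $O(\log n)$ span. The next two lemmas hold whichever keys win in Step 1.

**Lemma 5.8.** *The keys that visit $[a,b]$ have distinct $b$-bit prefixes, so $|G(v,a,b)|\le2^{b-a}$. If $[a,b]$ has midpoint $\mu$, then $G(v,a,b)$ is the disjoint union of the sets $\{x\}\cup G(x_{\le\mu},\mu,b)$ over $x\in G(v,a,\mu)$.*

*Proof.* The first claim holds at the root because the keys are distinct. The visitors of $[\mu,b]$ form a subset of the visitors of $[a,b]$. The visitors of $[a,\mu]$ won different flags, so their $\mu$-bit prefixes differ. The first claim follows by induction.

For the second claim, note that flags of length $\mu$ are accessed only at $[a,b]$. Among the visitors with a given $\mu$-bit prefix, exactly one wins and moves to $[a,\mu]$. All the others move to $[\mu,b]$. ∎

In particular, no two keys write to the same slot.

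**Lemma 5.9.** *After Step 2, a group $G=G(v,a,b)$ is empty if and only if it has no seed. It can be written to an array in $O(1+|G|)$ work and $O(b-a)$ span.*

*Proof.* A key visits exactly the ancestors of its final unit interval, including that interval. Hence
$$G=\{y: y_{\le a}=v,\ a\le\mathrm{lev}(y)<b\},$$
and the seeds are its members of level $a$.

If $y$ has level $j>0$, its parent won at midpoint $j$. The parent therefore has level less than $j$ and shares the first $j$ bits of $y$. It follows that a child of a member of $G$ is in $G$ whenever its level is less than $b$.

Conversely, let $y\in G$ have level $j>a$. Since $a<j<b$, the interval with midpoint $j$ lies in the subtree of $[a,b]$. The parent of $y$ visited that interval, so it also visited $[a,b]$. It has prefix $v$, and thus belongs to $G$. Following parents from any member of $G$ therefore leads to a seed.

So $G$ consists exactly of the seeds and their descendants of level less than $b$. This proves the claim about emptiness.

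To list $G$, follow the first-child link of each seed. At every other key, fork along both its first-child and next-sibling links. Stop at keys of level at least $b$. This omits no member, since levels never decrease along a link.

A first-child link strictly increases the level. So do two consecutive next-sibling links, because a key has at most two children of each level. The traversal thus has depth $O(b-a)$ and size $O(1+|G|)$. One pass builds a private copy of the traversal tree with subtree sizes, and a second pass writes the keys to consecutive positions. Shared links are only read, so different groups can be listed concurrently. ∎

**Lemma 5.10.** *For $\ell\ge2$, the algorithm of Sec. 4 sorts $m$ distinct $\ell$-bit integers in $O(m\log\ell)$ work and $O(\ell)$ span, using $O(2^\ell)$ zeroed words.*

*Proof.* We show by induction on $b-a$ that SortGroup returns its group in sorted order. Line 1 is correct by Lem. 5.9. Otherwise, by Lem. 5.8, line 3(b) sorts each class of keys with a common $\mu$-bit prefix. Line 3(a) orders one representative of every class. The concatenation in line 4 is therefore sorted. Each group is processed at most once, so each pointer has at most one writer.

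Claiming, linking and clearing take $O(\log\ell)$ work per key. Their span is $O(\log m+\log\ell)=O(\ell)$.

A call on a nonempty group $G$ takes $O(|G|)$ work, counting its calls on empty groups but no other recursion. Each key belongs to at most $\lceil\log\ell\rceil+1$ groups. The total work is thus $O(m\log\ell)$.

By Lem. 5.8, the parallel loops, searches and scans in a call on $[a,b]$ have span $O(b-a)$. By Lem. 5.9, so does line 2. All recursive calls run in parallel. The span for intervals of length at most $\delta$ therefore satisfies
$$S(\delta)\le S(\lceil\delta/2\rceil)+O(\delta),\qquad S(1)=O(1),$$
which gives $S(\ell)=O(\ell)$. ∎

*Proof of Thm. 5.7.* We may assume $\varepsilon\le1$. Split the keys into $O(1/\varepsilon)$ digits of $\lceil\varepsilon\log r\rceil$ bits, and process the digits from least to most significant. In each pass, apply Lem. 5.10 to the distinct integers formed by a record's digit followed by its current position. This sorts stably by that digit.

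Here $\ell=\lceil\varepsilon\log r\rceil+\lceil\log n\rceil$, so $2^\ell=O(nr^\varepsilon)$. Each pass restores the table, and the number of passes is constant. ∎

### 5.3 The Analysis for Duplicate Keys

DovetailSort has linear work *whp* when there are at most $c'2^{\sqrt{\log r}}$ distinct keys, for a constant $c'<1$ [7, Thm. 4.7]. If we give up stability and allow the scratch table, many more distinct keys can be handled in linear work, and without randomness.

We borrow a device that Han used for sequential packed sorting [11] (see also [15]): tuples with the same sequence of labels can be handled together. Here it reduces the number of items passed to a superlinear parallel sort.

**Theorem 5.11.** *Fix $\varepsilon>0$ and let $r=n^{O(1)}$. In the binary fork-join model with TS, given a zeroed table of $O(n^{1+\varepsilon})$ words, $n$ records with $d$ distinct keys in $[r]$ can be sorted deterministically, not necessarily stably, with*
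$$O\Big(n+n\log\log n\cdot\frac{\log d}{\log n}\Big)$$
*work and $O(\log n)$ span. The value $d$ need not be known. The same work bound holds on the arbitrary CRCW PRAM, with $O(\log n)$ time and $O(n^{1+\varepsilon})$ space. In particular, the work is $O(n)$ when $d\le n^{O(1/\log\log n)}$.*

*Proof.* By Thm. 5.7 with a smaller exponent, any $m\le n$ records with keys polynomial in $n$ can be sorted within the given table in $O(m\log\log n)$ work and $O(\log n)$ span. Call this a *general sort*.

*Finding the distinct keys.* Split the keys into $O(1)$ digits of at most $\varepsilon\log n$ bits. Each record keeps a name in $[n]$, initially zero. Records that agree on the digits processed so far have the same name, which is the index of one of them.

To process a digit, each record applies TS to the table cell indexed by its name and that digit. The winner writes its own index next to the flag. After a join, every record reads its new name from its cell. After another join, the winners clear the cells.

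At the end, the records named by their own index are representatives of the distinct keys, and a scan computes $d$. This takes $O(n)$ work and $O(\log n)$ span.

Let $g=\lceil\log(d+1)\rceil$. If $2g>\log n$, then $\log d=\Omega(\log n)$, and one general sort meets the claimed bound. Otherwise $d\le\sqrt n$. Sort the representatives, and give each record the $g$-bit rank of its key.

*Sorting tuples.* Let
$$k=\min\Big\{\lceil\log\log n\rceil,\ \Big\lfloor\frac{\log n}{2g}\Big\rfloor\Big\}\ge1.$$
Cut the input into $\lfloor n/k\rfloor$ tuples of $k$ consecutive records, with fewer than $k$ records left over. The *pattern* of a tuple is the concatenation of its $k$ ranks. Apply a general sort to the patterns, each carrying only its tuple's index. A pattern has at most $\frac12\log n$ bits, so the result has at most $\sqrt n$ runs of equal patterns. Scans tell each tuple its run and its offset within that run.

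*Sorting strands.* For a run $u$ and $j\in[k]$, let the *strand* $(u,j)$ consist of the $j$-th record of every tuple in the run. All records in a strand have the same key. Let each leftover record be a strand by itself.

There are at most $k\sqrt n+k$ strands. Apply a general sort to one descriptor per strand, ordered by key. A scan of the strand sizes then gives each strand its starting position in the output. The $j$-th record of the tuple at offset $t$ in run $u$ is written $t$ places after the start of strand $(u,j)$. Each leftover record is written at the start of its strand. This is a sorted permutation of the input.

*Cost.* There are constantly many phases, each of span $O(\log n)$. The work is
$$O\big(n+(d+n/k+k\sqrt n)\log\log n\big).$$
We have $d\le\sqrt n$, $g\le\log d+2$, and $1/k\le1/\log\log n+4g/\log n$. The claimed bound follows.

On the PRAM, replace each TS election by a concurrent write followed by a read. Replace each general sort by the algorithm of [3] stated in Sec. 2.3. All remaining steps are scans and loops over records or tuples, so the same analysis applies. ∎

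## 6 Conclusion

In the binary fork-join model with test-and-set, stable integer sort admits optimal $O(\log n)$ span together with $O(n\log\log n)$ work. RouteSort achieves this *whp* in linear space for all word-size keys. ClaimSort achieves it deterministically for polynomial ranges, given $O(n^{1+\varepsilon})$ zeroed words. In the latter setting, unstable sorting takes linear work for up to $n^{1/\log\log n}$ distinct keys.

We leave two questions open for words of $\Theta(\log n)$ bits. One is whether arbitrary keys from a polynomial range can be sorted in $o(n\log\log n)$ work and polylogarithmic span. The other is whether the deterministic bounds can be achieved in linear space.
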